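# Nonsmooth analysis of nonsymmetric eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Lewis's subdifferential formula for functions of eigenvalues from symmetric matrices to complex square matrices. Let $f$ be any lower semicontinuous, permutation-invariant function on $\mathbf C^n$. We determine the approximate (limiting) and horizon subdifferentials of the associated matrix function at every diagonalizable matrix, and more generally whenever each eigenvalue is semisimple, nonderogatory, or of multiplicity at most three. At an arbitrary matrix we determine the diagonalizable subgradients. The subdifferential of $f$ no longer suffices: the limit defining it has to be taken in the Hilbert scheme of points in the plane. As an example, the subgradients of the squared departure from normality at the zero matrix are the nilpotent matrices whose Jordan type is dominated by its conjugate.

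**Key words.** eigenvalue optimization – nonsymmetric matrix – approximate subdifferential – horizon subgradient – Jordan form – Hilbert scheme

## 1. Introduction

For symmetric matrices, the first-order analysis of a function of the eigenvalues reduces to the analysis of a function of $n$ variables. If $\varphi$ is permutation-invariant on $\mathbf R^n$ and $\lambda(X)$ lists the eigenvalues of $X$, then Lewis [12, Theorem 6] proved

$$\partial(\varphi\circ\lambda)(X)=\{U^T(\operatorname{Diag}y)U:\ U\text{ orthogonal},\ U^T(\operatorname{Diag}\lambda(X))U=X,\ y\in\partial\varphi(\lambda(X))\}.\tag{1}$$

This formula has since received a shorter proof [6], a second-order counterpart [5], and extensions to singular values [13], Euclidean Jordan algebras [14] and spectral decomposition systems [1]. In all these settings the spectrum is a Lipschitz function of the variable.

The eigenvalues of a general square matrix are not Lipschitz, and much less is known about them. Burke and Overton [3] found necessary conditions on the subgradients of a general function of the eigenvalues. For the spectral abscissa, they found all subgradients when the active eigenvalues are all nonderogatory or all semisimple. Grundel and Overton [9] treated the same function in the simplest remaining case. Burke and Eaton [2] computed the subdifferentials of a class of convexly generated max functions when the active eigenvalues are nonderogatory. We know of no published formula for the approximate subdifferential of a general function at a derogatory matrix, even at the zero matrix.

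This paper gives such a formula. Let $f$ be lower semicontinuous and permutation-invariant on $\mathbf C^n$. A regular subgradient $y$ of $f$, at a vector $x$ with distinct entries, determines $n$ points $(x_i,y_i)$ in $\mathbf C^2$. The usual subdifferential records the limits of these points. We record instead the limit of the *ideal of polynomials vanishing on them*, which remembers how the points collide. With a suitable convention at repeated entries, this defines a set $\mathcal Hf(x)$ of *subgradient ideals*.

Such an ideal $I$ attaches a partition $\mu(I_z)$ to each of its zeros $z=(\xi,\eta)$. At a diagonalizable matrix $X$, the main result (Theorem 5) reads

$$\partial(f\circ\lambda)(X)=\Big\{U^{-1}\Big(\bigoplus_z(\eta\,\mathrm{Id}+N_z)\Big)U:\ I\in\mathcal Hf(\lambda(X)),\ \ U^{-1}\Big(\bigoplus_z\xi\,\mathrm{Id}\Big)U=X,\ \ \operatorname{type}N_z\preceq\mu(I_z)\Big\}.\tag{2}$$

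Here $U$ is invertible, and there is one block for each zero of $I$, of size equal to its multiplicity. The matrices $N_z$ are nilpotent, and $\preceq$ is the dominance order on Jordan types. No convexity or Lipschitz condition is imposed.

The theorem also covers matrices whose eigenvalues are each semisimple, nonderogatory, or of multiplicity at most three, as well as the diagonalizable subgradients at every matrix. For the remaining subgradients we prove in general only an exact sequential description (Theorem 1). For functions of the real parts of the eigenvalues, the diagonalizable subgradients obey Lewis's rule at every complex matrix, so that (1) is the symmetric slice of a larger formula (Theorem 6).

The standard chain rule does not give (2), because the characteristic polynomial map is singular at derogatory matrices. A penalty argument first moves subgradients away from those matrices. We must then decide which commuting pairs are limits of a given sequence of similarity classes. For this we use the geometric form of Haiman's $n!$ theorem [10].

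The dominance order in (2) appears even for quadratic $f$. For $f(x)=-\|x\|^2$, the subgradients at the zero matrix are exactly the nilpotent matrices whose Jordan type $\nu$ satisfies $\nu\preceq\nu'$, where $\nu'$ is the conjugate partition (Theorem 7). Since this $f$ and the zero function have the same subdifferential at the origin, no formula involving only $\partial f(\lambda(X))$ can replace (2) when $n\ge3$.

## 2. The approximate subdifferential

Let $M(n)$ be the space of complex $n\times n$ matrices. We use the real pairings

$$\langle x,y\rangle=\operatorname{Re}\sum_i x_iy_i\ \text{ on }\mathbf C^n,\qquad \langle X,Y\rangle=\operatorname{Re}\operatorname{tr}XY\ \text{ on }M(n).$$

To pass to the inner product $\operatorname{Re}\operatorname{tr}Y^*X$ used in [3], replace each subgradient by its conjugate transpose.

Our terminology is that of [12, 16]. Let $G$ be an extended-real-valued function, finite at $x$. A vector $y$ is a *regular subgradient*, written $y\in\hat\partial G(x)$, if

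$$G(x+w)\ge G(x)+\langle y,w\rangle+o(\|w\|).$$

Consider sequences $x^r\to x$ with $G(x^r)\to G(x)$ and $y^r\in\hat\partial G(x^r)$. The limits of $y^r$ form the *(approximate) subdifferential* $\partial G(x)$. The limits of $\tau_ry^r$, with $\tau_r\downarrow0$, form the *horizon subdifferential* $\partial^\infty G(x)$. We take subdifferentials only at points where the function is finite.

Throughout, $f:\mathbf C^n\to[-\infty,+\infty]$ is permutation-invariant, $\lambda(X)$ lists the eigenvalues of $X\in M(n)$ by algebraic multiplicity in any order, and $F=f\circ\lambda$. An eigenvalue is *nonderogatory* if it has one Jordan block, and *semisimple* if all its blocks have size one. A matrix is nonderogatory if all its eigenvalues are; equivalently, its minimal polynomial has degree $n$.

Define maps $\pi$ and $\Pi$, with values in $\mathbf C^n$, by

$$\pi_k(x)=\frac1k\sum_ix_i^k,\qquad \Pi_k(X)=\frac1k\operatorname{tr}X^k\qquad(1\le k\le n).$$

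The map $\pi$ induces a homeomorphism from the space of unordered $n$-tuples onto $\mathbf C^n$. Hence $f=g\circ\pi$ and $F=g\circ\Pi$ for a unique function $g$. If $f$ is lower semicontinuous, so are $g$ and $F$. We call

$$p(s)=c_1+c_2s+\dots+c_ns^{n-1}$$

a *subgradient polynomial* of $f$ at $x$ if $c\in\hat\partial g(\pi(x))$. The following is the usual chain rule (compare [2, 3]).

**Proposition 1 (Subgradient polynomials).** *Let $X$ have eigenvalues $x$. If $p$ is a subgradient polynomial at $x$, then*

$$(p(x_1),\dots,p(x_n))\in\hat\partial f(x)\quad\text{and}\quad p(X)\in\hat\partial F(X).$$

*Every element of $\hat\partial f(x)$ has this form if $x$ has distinct entries. Every element of $\hat\partial F(X)$ has this form if $X$ is nonderogatory.*

*Proof.* The gradients of $\langle c,\pi(\cdot)\rangle$ at $x$ and of $\langle c,\Pi(\cdot)\rangle$ at $X$ are $(p(x_i))_i$ and $p(X)$. Substituting $\pi$ and $\Pi$ in the subgradient inequality for $g$ gives the inclusions.

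If $X$ is nonderogatory, then $\mathrm{Id},X,\dots,X^{n-1}$ are independent, so $\Pi$ is a submersion at $X$. In suitable local coordinates it is a linear projection, for which the converse is immediate. The same argument applies to $\pi$ at a vector with distinct entries, where its Jacobian is an invertible Vandermonde matrix. □

## 3. Approximation by nonderogatory matrices

At a derogatory matrix, Proposition 1 can miss regular subgradients. Nothing is lost after passing to limits.

**Theorem 1 (Nonderogatory approximation).** *Let $f$ be lower semicontinuous and $X\in M(n)$. Then $Y\in\partial F(X)$ if and only if there are nonderogatory matrices $X_r$ and subgradient polynomials $p_r$ at $\lambda(X_r)$ such that*

$$X_r\to X,\qquad F(X_r)\to F(X),\qquad p_r(X_r)\to Y.$$

*The same holds for $\partial^\infty F(X)$, with $\tau_rp_r(X_r)\to Y$ for some $\tau_r\downarrow0$.*

*Proof.* Sufficiency follows from Proposition 1. For necessity we prove the following claim.

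> If $Y\in\hat\partial F(X)$ and the minimal polynomial of $X$ has degree $d<n$, then $(X,F(X),Y)$ is a limit of triples $(Z,F(Z),W)$ in which $W\in\hat\partial F(Z)$ and the minimal polynomial of $Z$ has degree greater than $d$.

Applying the claim at most $n-1$ times approximates every regular subgradient by regular subgradients at nonderogatory matrices. Proposition 1 and a diagonal argument then give both assertions.

By [16, Proposition 8.5], there are a closed ball $\mathcal B$ centred at $X$ and a $C^1$ function $\psi$, with $\nabla\psi(X)=Y$, such that $F-\psi\ge0$ on $\mathcal B$, with equality only at $X$. Shrink $\mathcal B$ so that $\mathrm{Id},Z,\dots,Z^{d-1}$ are independent for all $Z\in\mathcal B$. Put

$$\Omega(Z)=\mathrm{Id}\wedge Z\wedge\dots\wedge Z^d\in{\textstyle\bigwedge^{d+1}}M(n),$$

and give this complex exterior power a Euclidean norm. For $\epsilon>0$, let $Z_\epsilon$ minimize $F-\psi-\epsilon\|\Omega\|$ over $\mathcal B$. Comparison with $X$ gives $0\le(F-\psi)(Z_\epsilon)=O(\epsilon)$. By lower semicontinuity, $Z_\epsilon\to X$ and $F(Z_\epsilon)\to F(X)$ as $\epsilon\downarrow0$.

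Suppose that $Z=Z_\epsilon$ is interior to $\mathcal B$ and $\Omega(Z)=0$. Its minimal polynomial $q$ then has degree $d<n$, so some eigenvalue $\xi$ has at least two Jordan blocks. Choose a Jordan basis beginning with a largest block for $\xi$, of size $a$, followed by another block for $\xi$. Let $E$ be the matrix unit in position $(a,a+1)$. For real $u$, the matrix $Z+uE$ has the same eigenvalues as $Z$, so $F(Z+uE)=F(Z)$.

The $(1,a+1)$ entry of $q(Z+uE)$ is $u\,q^{(a)}(\xi)/a!$, and $q^{(a)}(\xi)\ne0$. Thus $q(Z+uE)=uQ+O(u^2)$, where $Q$ is not block diagonal and so is not a polynomial in $Z$. Since $q$ is monic, we may replace the last factor of $\Omega(Z+uE)$ by $q(Z+uE)$. Hence

$$\|\Omega(Z+uE)\|=\gamma|u|+O(u^2),\qquad \gamma=\|\mathrm{Id}\wedge Z\wedge\dots\wedge Z^{d-1}\wedge Q\|>0.$$

As $\psi$ is differentiable, a small $u$ of the appropriate sign contradicts the minimality of $Z$.

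Therefore $\Omega(Z_\epsilon)\neq0$ for small $\epsilon$. The minimal polynomial of $Z_\epsilon$ then has degree greater than $d$, and $\|\Omega\|$ is smooth near $Z_\epsilon$. It follows that

$$\nabla\psi(Z_\epsilon)+\epsilon\nabla\|\Omega\|(Z_\epsilon)\in\hat\partial F(Z_\epsilon).$$

These subgradients tend to $Y$, because $\|\Omega\|$ is Lipschitz on $\mathcal B$. □

In particular, subgradients and horizon subgradients commute with $X$, as shown in [3].

## 4. Commuting pairs and subgradient ideals

Similarity of pairs of matrices will always mean simultaneous similarity. A commuting pair $(X,Y)$ decomposes $\mathbf C^n$ into joint generalized eigenspaces $V_z$, indexed by its joint eigenvalues $z=(\xi,\eta)$. These points, with multiplicities $\dim V_z$, form its *spectrum*. Its *local pair* at $z$ is the nilpotent pair obtained by restricting $(X-\xi\,\mathrm{Id},\,Y-\eta\,\mathrm{Id})$ to $V_z$.

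**Lemma 1 (Splitting).** *Let commuting pairs $(X_r,Y_r)$ converge to $(X,Y)$. After similarities tending to the identity, they leave every $V_z$ invariant for large $r$. The block on $V_z$ carries exactly the joint eigenvalues of $(X_r,Y_r)$ near $z$. In particular, the spectra converge.*

*Proof.* Choose $c$ so that the numbers $\xi+c\eta$ are distinct for distinct $z$. Small circles around them define Riesz projections $P_z$ of $X+cY$ and $P_{z,r}$ of $X_r+cY_r$. The projection $P_{z,r}$ commutes with $X_r$ and $Y_r$, and tends to $P_z$. The matrices $U_r=\sum_zP_{z,r}P_z$ tend to the identity and satisfy $U_rP_z=P_{z,r}U_r$. They provide the similarities, and the resulting blocks converge to those of $(X,Y)$. □

Write $R=\mathbf C[s,t]$. The *annihilator* of a commuting pair $(X,Y)$ is the ideal $\{h\in R:h(X,Y)=0\}$. The pair is *cyclic* if some vector $v$ satisfies $\{h(X,Y)v:h\in R\}=\mathbf C^n$.

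The *Hilbert scheme* $H_n$ is the set of ideals $I\subset R$ with $\dim R/I=n$. The matrices of multiplication by $s$ and $t$, in any basis of $R/I$, form a *multiplication pair* of $I$. The multiplication pairs of $I$ are exactly the cyclic pairs with annihilator $I$. The set $H_n$ is a smooth irreducible variety [7]. We use its classical topology and three standard facts (see [15, Chapter 1] and [10, Section 3]).

- **(H1)** If $I_r\to I$, then $I$ consists of the limits of convergent sequences $h_r\in I_r$ of bounded degree.
- **(H2)** We have $I_r\to I$ if and only if multiplication pairs of the $I_r$ can be chosen to converge to a multiplication pair of $I$.
- **(H3)** A sequence in $H_n$ with uniformly bounded zero sets has a convergent subsequence. This is the properness of the Hilbert–Chow morphism.

The *spectrum* of $I$ is that of its multiplication pairs: it is the zero set of $I$, with multiplicities. The local pair at a zero $z$ is again cyclic, and we write $I_z$ for its annihilator. Thus $I_z$ is the primary component of $I$ at $z$, translated to the origin. We call an ideal *punctual* if its only zero is the origin.

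For $x\in\mathbf C^n$ and a polynomial $p$, put

$$I(x,p)=\Big(\prod_i(s-x_i),\ t-p(s)\Big)\in H_n.$$

Its multiplication pairs are the pairs $(X,p(X))$ with $X$ nonderogatory and having eigenvalues $x$. If the entries of $x$ are distinct, it is the ideal of the points $(x_i,p(x_i))$. This is the familiar embedding of the cotangent bundle of a symmetric product in the Hilbert scheme (compare [15, Chapter 7]).

**Definition 1.** Consider sequences $x^r\to x$ with $f(x^r)\to f(x)$, and subgradient polynomials $p_r$ at $x^r$. The limits in $H_n$ of $I(x^r,p_r)$ are the **subgradient ideals** of $f$ at $x$, and form the set $\mathcal Hf(x)$. The limits of $I(x^r,\tau_rp_r)$, with $\tau_r\downarrow0$, form the set $\mathcal H^\infty f(x)$.

Like $\partial f(x)$, these sets are defined from the function of $n$ variables alone.

## 5. Jordan types in the limit

The *type* of a nilpotent matrix is the partition formed by its Jordan block sizes. For partitions of the same integer, $\nu\preceq\mu$ means

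$$\nu_1+\dots+\nu_k\le\mu_1+\dots+\mu_k\quad\text{for all }k.$$

Conjugation $\mu\mapsto\mu'$ reverses this order. For nilpotent matrices $N$ and $T$ of the same size, the following are equivalent [4, Section 6.2]:

- $\operatorname{type}N\preceq\operatorname{type}T$;
- $\operatorname{rank}N^j\le\operatorname{rank}T^j$ for all $j$;
- $N$ is a limit of matrices similar to $T$.

For a punctual ideal $I\in H_m$ and a nonzero linear form $\ell\in R$, define $\mu=\mu(I,\ell)$ by

$$\mu_1+\dots+\mu_k=\dim R/(I+(\ell^k)).\tag{3}$$

This is the partition of $m$ conjugate to the type of multiplication by $\ell$ on $R/I$. We abbreviate $\mu(I,s)$ to $\mu(I)$.

The *diagram* of a partition $\mu$ is the set of integer points

$$D(\mu)=\{(a,b):a\ge0,\ 0\le b<\mu_{a+1}\}.$$

The monomials $s^at^b$ with $(a,b)\notin D(\mu)$ span an ideal $I^\mu$. Let $(S^\mu,T^\mu)$ be its multiplication pair in the basis of the remaining monomials. The matrix $T^\mu$ has type $\mu$.

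**Lemma 2 (Monomial limit).** *Let $I$ be punctual and $\mu=\mu(I)$. For integers $a,b\ge0$,*

$$(a,b)\notin D(\mu)\iff s^at^b\in I+(s^{a+1}).\tag{4}$$

*Moreover, $I$ has multiplication pairs $(S_\tau,T_\tau)$ such that $(\tau S_\tau,T_\tau)\to(S^\mu,T^\mu)$ as $\tau\to+\infty$. In particular, $(S_\tau,T_\tau)\to(0,T^\mu)$.*

*Proof.* Put $Q=R/I$. The space $s^aQ/s^{a+1}Q$ has dimension $\mu_{a+1}$, and is generated by $s^a$ under the nilpotent action of $t$. So the monomials $s^at^b$ with $b<\mu_{a+1}$ form a basis of it, and those with larger $b$ vanish in it. This proves (4). It also shows that the elements $\tau^as^at^b$, for $(a,b)\in D(\mu)$, form a basis of $Q$. Let $(S_\tau,T_\tau)$ be the multiplication pair in this basis.

If $(a,b)\notin D(\mu)$, then by (4) the element $s^at^b$ is a combination of basis monomials whose exponent of $s$ exceeds $a$. The coordinates of $\tau^as^at^b$ are therefore $O(1/\tau)$. Now $\tau S_\tau$ and $T_\tau$ send $\tau^as^at^b$ to $\tau^{a+1}s^{a+1}t^b$ and $\tau^as^at^{b+1}$ respectively. The limit follows. □

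The lemma produces a limit $(0,N)$ with $N$ of type $\mu(I)$. We must show that every other limit of this form has type dominated by $\mu(I)$, even when the ideal varies and the similarities are unbounded.

Haiman [10] proved that the reduced variety

$$\{(I,z_1,\dots,z_m)\in H_m\times(\mathbf C^2)^m:\ z_1,\dots,z_m\text{ lists the spectrum of }I\}$$

is Cohen–Macaulay, so that its finite projection to $H_m$ is flat of degree $m!$. The coordinate rings of the fibres thus form a vector bundle over $H_m$. Writing these rings as $\mathbf C[s_1,t_1,\dots,s_m,t_m]/J(I)$ gives the form we need.

**Theorem 2 (Haiman).** *The ideals $J(I)$, for $I\in H_m$, have the following properties.*

*(i) If $I$ is the ideal of $m$ distinct points, then $J(I)$ consists of the polynomials vanishing at all $m!$ orderings of these points.*

*(ii) If $I_r\to I$, then $J(I)$ consists of the limits of convergent sequences $h_r\in J(I_r)$ of bounded degree.*

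Consider triples $(I,A,B)$ in which $(A,B)$ is a commuting pair in $M(m)$ with $m$ distinct joint eigenvalues and $I$ is their ideal. Let $\Gamma_m\subset H_m\times M(m)^2$ be the closure of this set. It is preserved by invertible linear changes of the two variables, applied to the ideal and the pair together. By (H1), the ideal of any triple in $\Gamma_m$ annihilates its pair.

**Theorem 3 (Dominance).** *If $(I,0,N)\in\Gamma_m$, with $I$ punctual and $N$ nilpotent, then $\operatorname{type}N\preceq\mu(I)$.*

*Proof.* For a polynomial $h=\sum c_{a,b}\prod_is_i^{a_i}t_i^{b_i}$ and a commuting pair $(A,B)$, define a multilinear form on $(\mathbf C^m)^m$ by

$$\Delta_h(A,B)(v_1,\dots,v_m)=\sum c_{a,b}\det\big(A^{a_1}B^{b_1}v_1,\dots,A^{a_m}B^{b_m}v_m\big).$$

Suppose $(A,B)$ has distinct joint eigenvalues $z_1,\dots,z_m$, with eigenvectors $e_1,\dots,e_m$. The value of this form at $(e_{i_1},\dots,e_{i_m})$ is

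$$h(z_{i_1},\dots,z_{i_m})\det(e_{i_1},\dots,e_{i_m}).$$

So the form is zero if $h$ vanishes at every ordering of the joint eigenvalues. Passing to limits by Theorem 2 gives

$$(K,A,B)\in\Gamma_m\ \text{ and }\ h\in J(K)\quad\Longrightarrow\quad\Delta_h(A,B)=0.\tag{5}$$

Let $\mu=\mu(I)$. Multiplying the first variable by $\tau$ fixes the pair $(0,N)$ and replaces $I$ by the annihilator of $(\tau S_\tau,T_\tau)$. By Lemma 2 and (H2), these ideals tend to $I^\mu$. Hence $(I^\mu,0,N)\in\Gamma_m$.

We find elements of $J(I^\mu)$ by the grid degeneration used by Garsia and Haiman [8]. For $\epsilon>0$, let $K_\epsilon$ be the ideal of the $m$ points of $\epsilon D(\mu)$. For every $(a,b)\notin D(\mu)$ it contains

$$\prod_{0\le i<a}(s-\epsilon i)\prod_{0\le k<b}(t-\epsilon k).$$

By (H1), every cluster point of $K_\epsilon$ as $\epsilon\downarrow0$ contains $I^\mu$, and so equals it. By (H3), $K_\epsilon\to I^\mu$.

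Fix $j\ge1$ and put

$$\rho=\operatorname{rank}(T^\mu)^j=|\{(a,b)\in D(\mu):b\ge j\}|<m.$$

The polynomial $q_\epsilon(t)=\prod_{0\le k<j}(t-\epsilon k)$ is nonzero at only $\rho$ points of the grid. Thus $q_\epsilon(t_1)\cdots q_\epsilon(t_{\rho+1})\in J(K_\epsilon)$, and Theorem 2 gives $(t_1\cdots t_{\rho+1})^j\in J(I^\mu)$. By (5),

$$\det(N^jv_1,\dots,N^jv_{\rho+1},v_{\rho+2},\dots,v_m)=0$$

for all $v_1,\dots,v_m$. Hence $\operatorname{rank}N^j\le\rho$. Since $j$ was arbitrary, the result follows. □

## 6. The main result

**Definition 2.** A commuting pair $(X,Y)$ is **elementary** if each of its local pairs $(A,B)$ has one of the following forms:

(a) $(A,B)=(\alpha N,\beta N)$, with $N$ nilpotent and $(\alpha,\beta)\ne(0,0)$;

(b) $(A,B)$ or $(A^T,B^T)$ is cyclic.

An elementary pair **matches** an ideal $I\in H_n$ if they have the same spectrum and, at each joint eigenvalue $z$:

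- in case (a), $\operatorname{type}N\preceq\mu(I_z,\beta s-\alpha t)$;
- in case (b), $I_z$ is the annihilator of $(A,B)$.

If a local pair has several such descriptions, any one may be used. The proof of Theorem 4 shows that the tests agree.

**Proposition 2 (Elementary pairs).** *A commuting pair $(X,Y)$ is elementary if $Y$ is diagonalizable. It is also elementary if each eigenvalue of $X$ is semisimple, nonderogatory, or of algebraic multiplicity at most three.*

*Proof.* Let $(A,B)$ be the local pair at $(\xi,\eta)$, of size $m$. If $Y$ is diagonalizable then $B=0$, and if $\xi$ is semisimple then $A=0$. If $\xi$ is nonderogatory, then $A$ has a cyclic vector.

Finally, suppose $m\le3$ and (b) fails. A commuting nilpotent pair is cyclic exactly when $\operatorname{im}A+\operatorname{im}B$ has codimension one. So this space has dimension at most one. Applying the same fact to the transposes, $\ker A\cap\ker B$ has codimension at most one. Hence $A$ and $B$ are linearly dependent, and (a) holds. □

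**Theorem 4 (Limit pairs).** *Let $I_r=I(x^r,p_r)\to I$, where the vectors $x^r$ and polynomials $p_r$ are arbitrary. An elementary pair is a limit of multiplication pairs of the $I_r$ if and only if it matches $I$.*

*Proof.* By (H2), choose multiplication pairs of the $I_r$ converging to one of $I$, and split them by Lemma 1. After subtracting $z$, the block at $z$ has the form $(C,q(C))$, with $C$ nonderogatory and $q$ a polynomial. Its annihilator $I_{z,r}$ tends to $I_z$, again by (H2).

If other multiplication pairs of the $I_r$ converge to $(X,Y)$, then $(X,Y)$ has the spectrum of $I$. Splitting those pairs gives blocks similar to the ones above, since each block is the restriction to the joint eigenvalues near $z$. Conversely, convergent blocks can be translated back and added directly. So $(X,Y)$ is a limit exactly when it has the spectrum of $I$ and each local pair lies in the set

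$$\mathcal L_z=\{\lim_r(A_r,B_r):(A_r,B_r)\text{ is a multiplication pair of }I_{z,r}\}.$$

Fix $z$, of multiplicity $m$. The set $\mathcal L_z$ is closed and invariant under similarity, and it contains the multiplication pairs of $I_z$. It is invariant under transposition, because $C^T$ is similar to $C$. Moreover,

$$(A,B)\in\mathcal L_z\quad\Longrightarrow\quad(I_z,A,B)\in\Gamma_m.\tag{6}$$

Indeed, approximating $C$ by matrices with distinct eigenvalues and using (H2) shows that $(I_{z,r},C,q(C))\in\Gamma_m$ for every multiplication pair of $I_{z,r}$, and $\Gamma_m$ is closed.

Consider a local pair of form (a). Choose $\gamma,\delta$ with $\gamma\alpha+\delta\beta=1$. The change of variables

$$(s,t)\mapsto(\beta s-\alpha t,\ \gamma s+\delta t)$$

takes $(\alpha N,\beta N)$ to $(0,N)$. Let $\mu=\mu(I_z,\beta s-\alpha t)$. If the pair lies in $\mathcal L_z$, then (6) and the Dominance Theorem (3) give $\operatorname{type}N\preceq\mu$. Conversely, Lemma 2 in the new variables gives $(\alpha T^\mu,\beta T^\mu)\in\mathcal L_z$. If $\operatorname{type}N\preceq\mu$, then $N$ is a limit of matrices similar to $T^\mu$, so $(\alpha N,\beta N)\in\mathcal L_z$.

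Now consider a local pair of form (b). Its annihilator has codimension $m$. If the pair lies in $\mathcal L_z$, then by (6) this annihilator contains $I_z$, and so equals it. Conversely, if the annihilator is $I_z$, then the pair or its transpose is a multiplication pair of $I_z$. The pair therefore lies in $\mathcal L_z$. □

**Theorem 5 (Subgradients).** *Let $f:\mathbf C^n\to[-\infty,+\infty]$ be lower semicontinuous, permutation-invariant, and finite at $\lambda(X)$. For every elementary pair $(X,Y)$,*

$$Y\in\partial(f\circ\lambda)(X)\iff(X,Y)\text{ matches some }I\in\mathcal Hf(\lambda(X)).\tag{7}$$

*This determines the diagonalizable subgradients at every $X\in M(n)$. If each eigenvalue of $X$ is semisimple, nonderogatory, or of algebraic multiplicity at most three, then*

$$\partial(f\circ\lambda)(X)=\{Y:\ XY=YX,\ (X,Y)\text{ matches some }I\in\mathcal Hf(\lambda(X))\}.$$

*The same statements hold with $\partial^\infty$ and $\mathcal H^\infty$ in place of $\partial$ and $\mathcal H$.*

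*Proof.* Let $Y\in\partial F(X)$, and take $X_r$ and $p_r$ from the Nonderogatory Approximation Theorem (1). List the eigenvalues of $X_r$ as $x^r$, so that $x^r\to\lambda(X)$. The pairs $(X_r,p_r(X_r))$ are multiplication pairs of $I(x^r,p_r)$, and their spectra are bounded. By (H3), a subsequence of these ideals converges to some $I\in\mathcal Hf(\lambda(X))$. By the Limit Pairs Theorem (4), $(X,Y)$ matches $I$.

Conversely, suppose $(X,Y)$ matches $I=\lim I(x^r,p_r)$, with $x^r$ and $p_r$ as in Definition 1. Theorem 4 supplies matrices $X_r$ with eigenvalues $x^r$ such that $(X_r,p_r(X_r))\to(X,Y)$. We have $F(X_r)=f(x^r)\to F(X)$, and $p_r(X_r)\in\hat\partial F(X_r)$ by Proposition 1. This proves (7).

The next two assertions follow from Proposition 2, since all subgradients commute with $X$. For horizon subgradients, use $\tau_rp_r$ in the ideals and pairs. □

**Corollary 1 (Diagonalizable matrices).** *If $f$ is lower semicontinuous and $X$ is diagonalizable, then formula (2) and its horizon analogue hold.*

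*Proof.* Every local pair is $(0,N_z)$. This is case (a) with $(\alpha,\beta)=(0,1)$. □

When both matrices are diagonalizable, the ideals can be dispensed with. Define $\partial_{\rm sym}f(x)$ in the same way as $\partial f(x)$, but allow only those $y^r\in\hat\partial f(x^r)$ for which $x_i^r=x_j^r$ implies $y_i^r=y_j^r$.

**Corollary 2 (Diagonal subgradients).** *If $f$ is lower semicontinuous, then*

$$\operatorname{Diag}y\in\partial(f\circ\lambda)(\operatorname{Diag}x)\iff y\in\partial_{\rm sym}f(x).$$

*Proof.* Suppose the left side holds. By Theorem 5, the points $(x_i,y_i)$ form the spectrum of a subgradient ideal. After reordering, they are the limits of the points $(x_i^r,p_r(x_i^r))$ from Definition 1. Proposition 1 gives $y\in\partial_{\rm sym}f(x)$.

For the converse it suffices, by taking limits, to show that $\operatorname{Diag}y$ is a regular subgradient when $y\in\hat\partial f(x)$ and $y_i=P'(x_i)$ for some polynomial $P$. Put $X=\operatorname{Diag}x$. By Gershgorin's theorem, the eigenvalues of $X+Z$ can be listed as $x+w$ with $w=O(\|Z\|)$. Then

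$$\sum_iy_iw_i=\operatorname{tr}P(X+Z)-\operatorname{tr}P(X)+O(\|Z\|^2)=\operatorname{tr}\big((\operatorname{Diag}y)Z\big)+O(\|Z\|^2).$$

The subgradient inequality for $f$ now gives the one for $F$. □

## 7. Functions of the real parts

A function $\varphi\circ\lambda$ on symmetric matrices extends to $M(n)$ as $\varphi(\operatorname{Re}\lambda(\cdot))$. For this extension, eigenvalues can be separated in the imaginary direction without changing the function. As a result, the test for diagonalizable subgradients involves only $\partial\varphi$. We give a direct proof, which needs no semicontinuity. Its first half follows [3].

**Theorem 6 (Real parts).** *Let $\varphi:\mathbf R^n\to[-\infty,+\infty]$ be permutation-invariant, and let $F=\varphi(\operatorname{Re}\lambda(\cdot))$ be finite at $X\in M(n)$. A diagonalizable matrix $Y$ belongs to $\partial F(X)$ if and only if it commutes with $X$ and the joint eigenvalues $(x_i,y_i)$ satisfy*

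$$y\in\mathbf R^n\quad\text{and}\quad y\in\partial\varphi(\operatorname{Re}x).$$

*The same holds for horizon subgradients.*

*Proof.* Here $f(x)=\varphi(\operatorname{Re}x)$, so $\hat\partial f(x)=\hat\partial\varphi(\operatorname{Re}x)\subset\mathbf R^n$.

Let $Y$ be any regular subgradient at any $X$. Since $F$ is constant on the curves $u\mapsto e^{uZ}Xe^{-uZ}$, we have $\langle Y,ZX-XZ\rangle=0$ for all $Z$, so $XY=YX$. Triangularize the pair, with diagonals $x$ and $y$. Diagonal perturbations in that basis show $y\in\hat\partial f(x)$. Necessity follows on taking limits, by Lemma 1.

For sufficiency, choose a basis in which, after reordering, $Y=\operatorname{Diag}y$ and $X$ is upper triangular with diagonal $x$. Take $u^r\to\operatorname{Re}x$ with $\varphi(u^r)\to\varphi(\operatorname{Re}x)$, and $y^r\in\hat\partial\varphi(u^r)$ with $y^r\to y$. Put

$$\delta_r=\|y^r-y\|^{1/n}+1/r,\qquad x_j^r=u_j^r+\mathrm i\,(\operatorname{Im}x_j+j\delta_r),\qquad X_r=X+\operatorname{Diag}(x^r-x).$$

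For large $r$, the entries of $x^r$ are at least $\delta_r$ apart. The Lagrange polynomial $q_r$ with $q_r(x_j^r)=y_j^r-y_j$ has coefficients $O(\|y^r-y\|\delta_r^{1-n})$, which tend to zero. Hence $Y_r=Y+q_r(X_r)\to Y$.

The matrix $Y_r$ commutes with $X_r$ and is triangular with diagonal $y^r$. Since $X_r$ has distinct eigenvalues, $Y_r=p_r(X_r)$, where $p_r$ is the polynomial of degree less than $n$ interpolating $y^r$ at $x^r$. Proposition 1 gives $Y_r\in\hat\partial F(X_r)$. As $X_r\to X$ and $F(X_r)\to F(X)$, we conclude that $Y\in\partial F(X)$.

For horizon subgradients, use $\tau_ry^r$ in place of $y^r$ in the construction. Then $Y_r/\tau_r\in\hat\partial F(X_r)$. □

For real symmetric $X$, the real symmetric elements of $\partial F(X)$ therefore form exactly the set in (1).

## 8. The departure from normality

We finish with an example that uses the dominance order in full. The square of Henrici's departure from normality [11] is

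$$\operatorname{dep}^2(X)=\operatorname{tr}X^*X-\sum_i|\lambda_i(X)|^2.$$

Two lemmas prepare the computation of its subdifferential.

Recall the Frobenius coordinates of a partition $\mu$. If $d$ is the largest index with $\mu_d\ge d$, they are $a_i=\mu_i-i$ and $b_i=\mu_i'-i$ for $i\le d$. Any two strictly decreasing sequences of $d$ nonnegative integers arise in this way. Put $e_i=a_i-b_i$. Call $\mu$ *balanced* if all $e_i$ are zero, except possibly one which equals $-1$.

**Lemma 3.** *If $\nu\preceq\nu'$, then $\nu\preceq\mu$ for some balanced partition $\mu$.*

*Proof.* Write $\sigma_k=e_1+\dots+e_k$, with $\sigma_0=0$. The partition $\nu$ has all $\sigma_k\le0$. Choose $\mu\succeq\nu$ maximal with this property. We use two observations.

- If $e_i<0$, and either $i=1$ or $e_{i-1}\ge0$, then $a_i$ may be increased by one. Indeed, for $i>1$ we have $a_{i-1}\ge b_{i-1}>b_i\ge a_i+1$.
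- If $j$ is the last index with $e_j>0$, then $a_j$ may be decreased by one. Indeed $a_j-1\ge b_j\ge0$, and $b_j>b_{j+1}\ge a_{j+1}$ if $j<d$. Symmetrically, $b_j$ may be decreased by one if $j$ is the last index with $e_j<0$.

Suppose some $e_j$ is positive, and take the last such $j$. Then $\sigma_{j-1}<0$. Let $i$ be least such that $\sigma_i,\dots,\sigma_{j-1}$ are all negative. Then $\sigma_{i-1}=0$, so $e_i<0$, and $e_{i-1}\ge0$ if $i>1$. Increase $a_i$ and decrease $a_j$. This moves a box to a higher row and keeps all $\sigma_k\le0$, contradicting maximality.

So all $e_i\le0$. If $\sigma_d\le-2$, let $i$ and $j$ be the first and last indices at which $e$ is negative. Increase $a_i$ and decrease $b_j$. Again a box moves to a higher row, and all $e_k$ remain nonpositive. This contradiction shows that $\mu$ is balanced. □

Call an ideal *totally real* if it is a limit of ideals of distinct points in the real plane $\{(w,\bar w):w\in\mathbf C\}$.

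**Lemma 4.** *Every totally real punctual ideal $I$ satisfies $\mu(I)\preceq\mu(I)'$. Every balanced partition equals $\mu(I)$ for some such ideal.*

*Proof.* By (H1), a totally real ideal is preserved by the map that exchanges $s$ and $t$ and conjugates coefficients. So multiplication by $s$ and by $t$ have the same type, namely $\mu(I)'$. By Lemma 2, a matrix of type $\mu(I)$ is a limit of matrices of type $\mu(I)'$. This proves the first assertion.

For the second, we induct on $d$, starting from the empty partition and the ideal $R$. Let $\mu$ be balanced, and put $a=\mu_1$ and $b=\mu_1'-1$, so that $a=b+1$ or $a=b$. Deleting the first row and column removes $a+b$ boxes and leaves a balanced partition $\tilde\mu$. By induction, $\tilde\mu=\mu(K)$ for a totally real ideal $K$ with no zero other than the origin.

The partition $\tilde\mu$ has at most $b$ parts, so $s^b\in K$, and $t^b\in K$ by symmetry. If $a=b$, then $e_1=-1$, so $\tilde\mu$ is self-conjugate. It then has at most $a-1$ parts, whence $t^{a-1}\in K$.

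For $\epsilon>0$, let $K_\epsilon$ be the intersection of $K$ with the ideal of the regular polygon

$$\{(\epsilon\omega,\epsilon\bar\omega):\omega^{a+b}=1\}.$$

Adjoining the polygon to point sets approximating $K$, and applying (H2) to direct sums, shows that $K_\epsilon$ is totally real. It contains

$$(st-\epsilon^2)K,\qquad s^a-\epsilon^{a-b}t^b,\qquad t^a-\epsilon^{a-b}s^b.$$

By (H3), $K_\epsilon$ has a cluster point $I$ as $\epsilon\downarrow0$. This ideal is totally real and punctual, and it contains $stK$.

If $a=b+1$, then $s^a,t^a\in I$. If $a=b$, then $t^a-s^a\in I$, and so

$$s^{a+1}=st\cdot t^{a-1}-s(t^a-s^a)\in I.$$

In both cases $s^{b+1}\in I$ and $t^a\in I+(s)$. Furthermore, if $(i,k)\notin D(\tilde\mu)$, then (4) and $stK\subset I$ give $s^{i+1}t^{k+1}\in I+(s^{i+2})$. By (4), these facts show $D(\mu(I))\subset D(\mu)$. The two diagrams have the same size, so $\mu(I)=\mu$. □

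**Theorem 7 (Departure from normality).** *Let $X$ be normal. Then $Y\in\partial\operatorname{dep}^2(X)$ if and only if $Y$ commutes with $X$ and its restriction to each eigenspace of $X$ is nilpotent, with a type $\nu$ satisfying $\nu\preceq\nu'$.*

*Proof.* Let $f(x)=-\|x\|^2$. There is no subgradient polynomial at a vector with two equal entries. To see this, replace those entries $\xi,\xi$ by $\xi+w,\xi-w$. The function $f$ decreases by $2|w|^2$, while $\pi$ is a polynomial in $w^2$. A subgradient polynomial would give, for some constant $c$,

$$-2|w|^2\ge\operatorname{Re}(cw^2)+o(|w|^2).$$

Adding the inequalities for $w$ and $\mathrm iw$ yields a contradiction.

At a vector $x$ with distinct entries, $\hat\partial f(x)=\{-2\bar x\}$. By Proposition 1, the subgradient ideals at $\lambda(X)$ are therefore the limits of ideals of distinct points $(x_i^r,-2\bar x_i^r)$ with $x^r\to\lambda(X)$. Their zeros are the points $(\xi,-2\bar\xi)$, for the eigenvalues $\xi$ of $X$.

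As in the proof of Theorem 4, their local ideals are the limits of the ideals of the separate clusters, translated to the origin. The clusters can be chosen independently. Up to a rescaling of $t$, which does not change $\mu(\cdot)$, the local ideals thus range independently over all totally real punctual ideals of the appropriate codimensions.

By Corollary 1, the subgradients of $f\circ\lambda$ at $X$ are the matrices acting on each eigenspace as $-2\bar\xi\,\mathrm{Id}+N$, where $N$ is nilpotent of type $\nu\preceq\mu(I)$ for some totally real punctual $I$. By Lemma 4, this condition implies

$$\nu\preceq\mu(I)\preceq\mu(I)'\preceq\nu'.$$

Conversely, $\nu\preceq\nu'$ implies the condition, by Lemmas 3 and 4.

Finally, the smooth function $\operatorname{tr}X^*X$ has gradient $2X^*$. Since $X$ is normal, this acts on each eigenspace as $2\bar\xi\,\mathrm{Id}$. Adding it cancels the scalar parts. □

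For example, $\partial\operatorname{dep}^2(0)$ is $\{0\}$ when $n=2$, and is $\{Y:Y^2=0\}$ when $n=3$ or $4$. When $n=7$, it is the union of the closures of two nilpotent similarity classes, of the incomparable types $(4,1,1,1)$ and $(3,2,2)$.
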